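\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathtools}
\newcommand\lt{\mathcal{L}_2}
\newcommand\ltp{\mathcal{L}_2^{+}}
\newcommand\lte{\mathcal{L}_{2e}}
\newcommand\sP{\boldsymbol{P}}
\newcommand\sC{\boldsymbol{C}}
\newcommand\sH{\boldsymbol{H}}
\newcommand\sM{\boldsymbol{M}}
\newcommand\sI{\boldsymbol{I}}
\newcommand\sS{\boldsymbol{S}}
\newcommand\G{\boldsymbol{\Gamma}}
\newcommand\gof{\sP\,\#\,\sC}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\nm[1]{\lVert #1\rVert}
\newcommand\rep{\operatorname{Re}}
\newcommand\imp{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}
\title{A Homotopy-Free Nonlinear Small Phase Theorem and Its Converse for Repeatable Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
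\maketitle

\begin{abstract}
The nonlinear small phase theorem of Chen, Zhao, Chen, Khong and Qiu is a sufficient condition for the feedback stability of two stable systems. We strengthen it and prove a converse. The strengthened theorem needs no well-posedness along a homotopy. For rotation angles below $\pi/2$, a finite-horizon version of it admits unstable components. The converse concerns stable nonlinear plants that are repeatable, a property implied by time invariance and a weak form of fading memory. Such a plant is stable in feedback with every sectorial system whose phase lies in a given open sector around zero if and only if the small phase condition holds. When the condition fails, a causal linear time-varying system in the sector destabilizes the plant. For repeatable plants and closed sectors with zero in their interior, we also obtain an exact mixed gain/phase criterion and the exact worst-case gain from the plant-side disturbance to the plant output. Finally, we answer an open question by showing that the phase multiplier has no bounded canonical factorization, except in the trivial cases.
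\end{abstract}

\begin{IEEEkeywords}
Small phase theorem, converse theorems, nonlinear systems, robust stability, multipliers, Hilbert transform.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} small gain theorem \cite{Zames} has two features that explain its place in robust control. It bounds every solution of a feedback loop on every finite horizon, and under fading-memory assumptions its condition is necessary for robust stability, even for nonlinear plants \cite{Shamma,ShammaZhao}. A phase theory that is to stand beside the gain theory should have both features.

Chen, Zhao, Chen, Khong and Qiu \cite{Source} used the Hilbert transform to extend the phase of linear time-invariant (LTI) systems \cite{LTI} to stable nonlinear systems. Their main theorem states that the loop $\gof$ of a sectorial $\sP$ and a semi-sectorial $\sC$ is stable if
\begin{equation}\label{eq:old}
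\overline{\phi}(\sP)+\overline{\phi}(\sC)<\pi,\qquad \underline{\phi}(\sP)+\underline{\phi}(\sC)>-\pi .
\end{equation}
Its proof uses the homotopy method of \cite{MR}, and hence the well-posedness of $\sP\,\#\,(\tau\sC)$ for all $\tau\in[0,1]$. Unstable components are excluded, and necessity is not addressed.

Later work has treated these issues in other settings. The signed scaled graph \cite{SSG} combines gain with the sign of the Hilbert-transform phase, but its stability theorem retains the homotopy and excludes a set of inputs. Hard scaled graphs \cite{Hard} avoid the homotopy, and their containment in disks given by static positive-negative multipliers can be checked on the infinite horizon \cite{Contain}. Unbounded systems are covered in \cite{Hard} and, through a gap homotopy, in \cite{Unbounded}. These three works use an unsigned angle, which does not separate lead from lag. Necessity results for phase-type conditions are available for LTI plants \cite{Vase,Symmetric,Theta}; see also \cite{Liang}. The converse passivity theorems of \cite{KvdS} and the converse theorems for integral quadratic constraints (IQCs) of \cite{KK} likewise concern linear plants. We know of no converse to (\ref{eq:old}) for nonlinear plants.

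The purpose of this paper is to give the phase of \cite{Source} both features. We first remove the homotopy and weaken the strictness assumption (Theorem~\ref{thm:stable}). We then introduce a finite-horizon phase for sectors with zero in their interior. It agrees with the original phase on stable systems, and it yields a small phase theorem in which both components may be unstable (Theorem~\ref{thm:unstable}).

Our main result is Theorem~\ref{thm:exact}. It applies to stable plants that are \emph{repeatable}, which means roughly that any response can be reproduced after any past. A repeatable plant is stable with all sectorial systems of phase in $(a,b)$, where $a<0<b$ and $b-a\le\pi$, if and only if it is semi-sectorial with
\[
\overline{\phi}(\sP)+b\le\pi,\qquad \underline{\phi}(\sP)+a\ge-\pi .
\]
Thus semi-sectoriality, which is a hypothesis in \cite{Source}, is forced by robust stability. The plant may be nonlinear and discontinuous, yet the destabilizing system can be taken linear. For the same plants, Theorem~\ref{thm:mixed} gives the exact condition under simultaneous gain and phase bounds, and Corollary~\ref{cor:gain} gives an exact worst-case gain.

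The proofs borrow three ideas. The min-max treatment of the future of a signal comes from \cite{Seiler,CS}, where the multipliers are rational and admit spectral factorizations. Convexification by time shifts is due to Megretski and Treil \cite{MT}. Destabilization along a train of separated pulses goes back to converse small gain theorems \cite{Shamma,ShammaZhao}. The additional difficulty here is that a causal destabilizer must obey two noncausal constraints at once, whose multipliers in general cannot be factorized. That last fact (Proposition~\ref{prop:factor}) answers a question posed in \cite{Source}.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:hard} develops the finite-horizon phase. Sections~\ref{sec:suff} and~\ref{sec:conv} contain the stability theorems and their converses. Section~\ref{sec:mult} discusses the multiplier theorem, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} concludes. The proofs are collected in the Appendix.

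\section{Preliminaries}\label{sec:pre}
\subsection{Signals, Systems and Feedback}
Let $\lt$ be the space of square-integrable signals $\mathbb{R}\to\mathbb{R}^n$, with inner product $\ip{\cdot}{\cdot}$ and norm $\nm{\cdot}$. Let $\lte$ consist of the locally square-integrable signals that vanish for $t<0$, and put $\ltp=\lt\cap\lte$. We write $1_J$ for the indicator of $J$, $\G_T$ for multiplication by $1_{(-\infty,T]}$, $\G_T^\perp=\sI-\G_T$, $\nm{u}_T=\nm{\G_Tu}$, and $\sS_tu=u(\cdot-t)$.

A \emph{system} is a map $\sP\colon\lte\to\lte$ with $\sP0=0$ that is causal, i.e., $\G_T\sP=\G_T\sP\G_T$ for all $T$. It is \emph{stable} if it maps $\ltp$ into $\ltp$ and $\nm{\sP}\coloneqq\sup_{0\ne u\in\ltp}\nm{\sP u}/\nm{u}<\infty$. Continuity is not assumed.

A \emph{solution} of $\gof$ consists of signals $u=(u_1,u_2)$ and $e=(e_1,e_2)$ with components in $\lte$ such that
\[
u_1=e_1-y_2,\quad u_2=e_2+y_1,\quad y_1=\sP u_1,\quad y_2=\sC u_2 .
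\]
The loop is \emph{well-posed} if $u\mapsto e$ has a causal inverse.

\begin{definition}
The loop $\gof$ is \emph{stable} if there is a constant $c$ such that $\nm{u}_T\le c\nm{e}_T$ for all solutions and all $T\ge0$.
\end{definition}

For well-posed loops this is the definition of \cite{Source}. To ensure that our converses do not exploit ill-posedness, we use destabilizers of a special form. We say that $\sC$ \emph{has feedthrough} $k$ if there are times $0=s_0<s_1<\cdots\to\infty$ such that $\G_{s_{i+1}}(\sC-k\sI)x$ depends only on $\G_{s_i}x$. In that case $\gof$ is well-posed whenever $\sP\,\#\,(k\sI)$ is, because on each interval $(s_i,s_{i+1}]$ the term $(\sC-k\sI)u_2$ is an already known external input. If $\sP$ has finite incremental gain, this holds for all small $k$ by the contraction principle.

\subsection{The Hilbert Transform and the Phase}
The Hilbert transform $\sH$ is the Fourier multiplier $-j\operatorname{sgn}\omega$ on $\lt$. It commutes with shifts and satisfies $\sH^*=\sH^{-1}=-\sH$. Put
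\[
Z(u,y)=\ip{u}{y}+j\ip{u}{\sH y},\quad \sM_\alpha=\cos\alpha\,\sI-\sin\alpha\,\sH .
\]
Then $\sM_\alpha$ is unitary with symbol $e^{j\alpha\operatorname{sgn}\omega}$, $\sM_\alpha^*=\sM_{-\alpha}$, and
\[
\rep\big(e^{j\alpha}Z(u,y)\big)=\ip{u}{\sM_\alpha y}.
\]
In the notation of \cite{Source}, $Z(u,y)=2\ip{u_a}{y}$. If multiplication by $j$ is defined as $-\sH$, then $\lt$ becomes a complex Hilbert space $\mathcal{H}$ with the same norm and with inner product $Z$, linear in the second argument.

For $0\le b-a\le\pi$, let
\begin{align*}
\mathbb{S}[a,b]&=\{re^{j\theta}\mid r\ge0,\ a\le\theta\le b\},\\
\mathcal{A}[a,b]&=[-\pi/2-a,\ \pi/2-b].
\end{align*}
For stable $\sP$, we write $\Phi(\sP)\subseteq[a,b]$ if $Z(u,\sP u)\in\mathbb{S}[a,b]$ for all $u\in\ltp$. Equivalently, $\ip{u}{\sM_\alpha\sP u}\ge0$ for all $u\in\ltp$ and $\alpha\in\mathcal{A}[a,b]$. Following \cite{Source}, such a $\sP$ is \emph{semi-sectorial}, and a minimal such interval is its phase $[\underline{\phi}(\sP),\overline{\phi}(\sP)]$. The notation $\Phi(\sP)\subset(a,b)$ means inclusion in a closed subinterval. A stable $\sP$ is \emph{sectorial} if, for some $\alpha$ and some $\epsilon>0$,
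\begin{equation}\label{eq:strict}
\ip{u}{\sM_\alpha\sP u}\ge\epsilon\nm{\sP u}^2,\quad\forall u\in\ltp .
\end{equation}

\begin{lemma}\label{lem:strict}
If $\sP$ is sectorial and $\Phi(\sP)\subseteq[a,b]$, then each interior point $\alpha$ of $\mathcal{A}[a,b]$ satisfies (\ref{eq:strict}) for some $\epsilon>0$.
\end{lemma}

\section{Finite-Horizon Phases}\label{sec:hard}
\subsection{The Phase of Possibly Unstable Systems}
Since $\sH$ is noncausal, truncating $u$ at time $T$ does not remove the dependence of $\ip{u}{\sM_\alpha y}$ on the future of $y$. A suitable continuation of $u$ does.

Let $|\alpha|<\pi/2$. As $\ip{x}{\sM_\alpha x}=\cos\alpha\nm{x}^2$, the operator $\sM_{\alpha,T}=\G_T\sM_\alpha\G_T$ is invertible on $\G_T\lt$, and its inverse has norm at most $1/\cos\alpha$. For $u,y\in\lte$, define
\begin{align*}
E_T^\alpha(u,y)&=\ip{\sM_{\alpha,T}^{-1}\G_Tu}{\G_Ty},\\
\boldsymbol{R}_T^\alpha u&=\sM_\alpha\sM_{\alpha,T}^{-1}\G_Tu .
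\end{align*}
The form $E_T^0$ is the supplied energy of passivity theory. The definitions give
\begin{equation}\label{eq:E}
E_T^\alpha(u,y)=E_T^{-\alpha}(y,u),\quad |E_T^\alpha(u,y)|\le\frac{\nm{u}_T\nm{y}_T}{\cos\alpha}.
\end{equation}
Moreover, $\boldsymbol{R}_T^\alpha u\in\ltp$, and for all $y\in\ltp$,
\begin{equation}\label{eq:R}
\G_T\boldsymbol{R}_T^\alpha u=\G_Tu,\quad \ip{\boldsymbol{R}_T^\alpha u}{\sM_\alpha y}=E_T^\alpha(u,y).
\end{equation}

\begin{definition}
Let $a<0<b$ and $b-a\le\pi$, so that $\mathcal{A}[a,b]\subset(-\pi/2,\pi/2)$. A system $\sP$ has \emph{finite-horizon phase} in $[a,b]$, written $\Phi_e(\sP)\subseteq[a,b]$, if $E_T^\alpha(u,\sP u)\ge0$ for all $u\in\lte$, $T\ge0$ and $\alpha\in\mathcal{A}[a,b]$.
\end{definition}

\begin{proposition}\label{prop:hard}
Let the system $\sP$ map $\ltp$ into $\ltp$, let $|\alpha|<\pi/2$, and let $\delta,\epsilon\ge0$. Then
\[
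\ip{u}{\sM_\alpha\sP u}\ge\delta\nm{u}^2+\epsilon\nm{\sP u}^2,\quad\forall u\in\ltp,
\]
if and only if, for all $u\in\lte$ and $T\ge0$,
\[
E_T^\alpha(u,\sP u)\ge\delta\nm{u}_T^2+\epsilon\nm{\sP u}_T^2 .
\]
\end{proposition}

Thus the two phase bounds agree on stable systems. The inequality $E_T^\alpha(u,\sP u)\ge0$ is preserved by sums of systems and by pointwise limits in the seminorms $\nm{\cdot}_T$. For instance, $1/(s+\sigma)$ satisfies it for $\sigma>0$ and $0\le\alpha<\pi/2$, and therefore so does the integrator.

\subsection{A Restriction Imposed by Causality}
Up to a change of sign, the phase of a sectorial system always contains zero.

\begin{proposition}\label{prop:zero}
If $\sP\ne0$ is sectorial and $\Phi(\sP)\subseteq[a,b]$, then $[a,b]$ contains an integer multiple of $\pi$.
\end{proposition}

\section{Nonlinear Small Phase Theorems}\label{sec:suff}
Neither theorem of this section assumes time invariance or the well-posedness of any loop.

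\begin{theorem}[Homotopy-free small phase theorem]\label{thm:stable}
Let $\sP$ and $\sC$ be stable, with $\nm{\sC}\le\gamma$ and $0<\gamma<\infty$. Suppose that a bounded linear operator $\sM$ on $\lt$ and numbers $p\ge0$, $\delta>0$ satisfy $\ip{\sM u}{\sC u}\ge0$ and
\begin{equation}\label{eq:mix}
\ip{u}{\sM\sP u}+p\big(\nm{u}^2-\gamma^2\nm{\sP u}^2\big)\ge\delta\nm{u}^2
\end{equation}
for all $u\in\ltp$. Then $\gof$ is stable, with a constant that depends only on $\nm{\sM}$, $\nm{\sP}$, $p$, $\gamma$ and $\delta$.
\end{theorem}

This contains \cite[Theorem~1]{Source}. Indeed, (\ref{eq:old}) implies that the relative interior of $\mathcal{A}[\underline{\phi}(\sP),\overline{\phi}(\sP)]$ contains an $\alpha$ with $-\alpha\in\mathcal{A}[\underline{\phi}(\sC),\overline{\phi}(\sC)]$. This $\alpha$ satisfies (\ref{eq:strict}), either by Lemma~\ref{lem:strict} or, when the phase spread of $\sP$ is $\pi$, because it is the only possible direction. Now take $\sM=\sM_\alpha$ and $p=\delta=\epsilon/\gamma^2$. The multiplier version \cite[Theorem~2]{Source} follows in the same way, with $\sM$ the real LTI operator whose symbol is $e^{j\alpha}\Pi(j\omega)^*$ for $\omega>0$. The choice $\sM=0$ gives the small gain theorem.

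The next result reduces at $\alpha=0$ to the passivity theorem with indices \cite{Vid}.

\begin{theorem}[Small phase theorem for unstable systems]\label{thm:unstable}
Let $\sP$ and $\sC$ be systems, and let $|\alpha|<\pi/2$. Suppose that real numbers $\delta_i,\epsilon_i$ satisfy, for all $u\in\lte$ and $T\ge0$,
\begin{align*}
E_T^{\alpha}(u,\sP u)&\ge\delta_1\nm{u}_T^2+\epsilon_1\nm{\sP u}_T^2,\\
E_T^{-\alpha}(u,\sC u)&\ge\delta_2\nm{u}_T^2+\epsilon_2\nm{\sC u}_T^2 .
\end{align*}
\begin{enumerate}
\item[(a)] If $\delta_1+\epsilon_2>0$ and $\delta_2+\epsilon_1>0$, then $\gof$ is stable, with a constant that depends only on $\alpha,\delta_i,\epsilon_i$.
\item[(b)] If $\sP$ is stable, $\epsilon_1>0$ and $\delta_1=\delta_2=\epsilon_2=0$, then every solution with $e_2=0$ satisfies $\nm{y_1}_T\le\nm{e_1}_T/\epsilon_1$ for all $T\ge0$.
\end{enumerate}
\end{theorem}

\section{Converse Small Phase Theorems}\label{sec:conv}
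Throughout this section, $a<0<b$ and $b-a\le\pi$. We call
\[
\mathbb{S}^\dagger=\{-\bar z\mid z\in\mathbb{S}[a,b]\}=\mathbb{S}[\pi-b,\pi-a]
\]
the \emph{forbidden sector}. Modulo $2\pi$,
\begin{equation}\label{eq:dual}
\rep(e^{j\alpha}z)\le0\ \ \forall z\in\mathbb{S}^\dagger\iff-\alpha\in\mathcal{A}[a,b].
\end{equation}

\subsection{Repeatable Systems}
\begin{definition}\label{def:rep}
A stable system $\sP$ is \emph{repeatable} if, for all $u^\circ,u\in\ltp$, $T\ge0$ and $\eta>0$, there are $t\ge T$ and $\tilde u\in\ltp$ with $\G_T\tilde u=\G_Tu^\circ$ and
\[
\nm{\tilde u-u^\circ-\sS_tu}+\nm{\sP\tilde u-\sP u^\circ-\sS_t\sP u}\le\eta .
\]
\end{definition}

It suffices that, for all $u^\circ,u\in\ltp$,
\[
\lim_{t\to\infty}\nm{\sP(\G_tu^\circ+\sS_tu)-\sP u^\circ-\sS_t\sP u}=0 .
\]
This property is preserved by sums. It holds for stable LTI systems and for stable time-invariant static maps, including quantizers. It also holds for a stable time-invariant state-space system started at zero, provided that, for each input in $\ltp$, the state tends to zero and the output in $\ltp$ is continuous in the initial state at zero.

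We record gain and phase together in the compact set
\[
\mathcal{K}(\sP)=\operatorname{cl}\left\{\frac{\big(Z(u,\sP u),\nm{\sP u}^2\big)}{\nm{u}^2}\ \Big|\ 0\ne u\in\ltp\right\}
\]
in $\mathbb{C}\times\mathbb{R}$, a nonlinear analogue of the Davis--Wielandt shell \cite{Davis}. The argument of \cite{MT} gives the following.

\begin{lemma}\label{lem:convex}
If $\sP$ is repeatable, then $\mathcal{K}(\sP)$ is convex.
\end{lemma}

\subsection{Exactness of the Small Phase Condition}
We can now state the main result.

\begin{theorem}[Exact nonlinear small phase theorem]\label{thm:exact}
Let $\sP$ be repeatable, let $a<0<b$ with $b-a\le\pi$, and fix $k>0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\Phi(\sP)\subseteq[a',b']$ for an interval of length at most $\pi$ with $b'+b\le\pi$ and $a'+a\ge-\pi$.
\item[(b)] $\gof$ is stable for every sectorial $\sC$ with $\Phi(\sC)\subset(a,b)$.
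\item[(c)] For every \emph{linear} sectorial $\sC$ with $\Phi(\sC)\subset(a,b)$ and feedthrough $k$, every solution of $\gof$ with $e$ of finite energy has $u$ of finite energy.
\end{enumerate}
\end{theorem}

The assumption $a<0<b$ loses no generality here. By Proposition~\ref{prop:zero}, an open interval that contains the phase of a nonzero sectorial system contains a multiple of $\pi$. Replacing $\sP$ by $-\sP$ and $\sC$ by $x\mapsto\sC(-x)$ gives an equivalent loop and shifts both phases by $\pi$.

\subsection{Mixed Gain/Phase Bounds and the Worst-Case Gain}
We next allow closed sectors, drop the sectoriality of $\sC$, and add a gain bound. Let $\mathcal{C}_\infty$ be the set of all systems, stable or not, with $\Phi_e(\sC)\subseteq[a,b]$. For $0<\gamma<\infty$, let $\mathcal{C}_\gamma$ be the set of stable systems with $\Phi(\sC)\subseteq[a,b]$ and $\nm{\sC}\le\gamma$. By Proposition~\ref{prop:hard}, $\mathcal{C}_\gamma\subset\mathcal{C}_\infty$.

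A pair $(v,w)$ that meets these gain and phase bounds need not be an input-output pair of any causal system in the class. The next lemma shows that it can still be realized on average.

\begin{lemma}\label{lem:real}
Let $\sP$ be repeatable and $0<k<\gamma\le\infty$. For $l\ge1$, let $\eta_l>0$, $u^l\in\ltp$ and $v^l,w^l\in\lt$ satisfy
\[
v^l\ne0,\quad Z(v^l,w^l)\in\mathbb{S}[a,b],\quad\nm{w^l}\le\gamma\nm{v^l}.
\]
Then there are $\sC\in\mathcal{C}_\gamma$ with feedthrough $k$, a solution of $\gof$, times $\tau_l$ and positive integers $N_l$ such that
\[
N_l^{-1/2}\big(\nm{u_1}_{\tau_l},\nm{y_1}_{\tau_l},\nm{e_1}_{\tau_l},\nm{e_2}_{\tau_l}\big)
\]
differs by at most $\eta_l$ in each entry from
\[
\big(\nm{u^l},\nm{\sP u^l},\nm{u^l+w^l},\nm{v^l-\sP u^l}\big).
\]
If $v^l=\sP u^l$ for all $l$, then $e_2=0$.
\end{lemma}

\begin{theorem}[Exact gain/phase theorem]\label{thm:mixed}
Let $\sP$ be repeatable, let $a<0<b$ with $b-a\le\pi$, and let $0<k<\gamma\le\infty$. With $\infty^{-2}=0$, the following statements are equivalent.
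\begin{enumerate}
\item[(a)] $\mathcal{K}(\sP)$ does not meet $\mathbb{S}^\dagger\times[\gamma^{-2},\infty)$.
\item[(b)] The loops $\gof$, $\sC\in\mathcal{C}_\gamma$, are stable with a common constant.
\item[(c)] $\gof$ is stable for each $\sC\in\mathcal{C}_\gamma$ with feedthrough $k$.
\end{enumerate}
\end{theorem}

Condition (a) asks each input of $\sP$ to pass either a phase test or a gain test, with a uniform margin. Different inputs may pass different tests, so for finite $\gamma$ the plant need not be semi-sectorial. No criterion that uses only these bounds on $\sC$ can certify a larger set of repeatable plants.

\begin{corollary}[Exact worst-case gain]\label{cor:gain}
Let $\sP\ne0$ be repeatable, and put
\[
\kappa=\inf_{u\in\ltp,\ \sP u\ne0}\frac{\operatorname{dist}\big(Z(u,\sP u),\mathbb{S}^\dagger\big)}{\nm{\sP u}^2}.
\]
A finite $c$ satisfies $\nm{y_1}_T\le c\nm{e_1}_T$ for all $\sC\in\mathcal{C}_\infty$, all solutions with $e_2=0$ and all $T$ if and only if $\kappa>0$ and $c\ge1/\kappa$. The same holds if only stable $\sC\in\mathcal{C}_\infty$ are admitted.
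\end{corollary}

When $\kappa>0$, the proof identifies it with the largest $\epsilon$ in (\ref{eq:strict}) over $-\alpha\in\mathcal{A}[a,b]$. The optimal strictness constant is therefore the reciprocal of a worst-case closed-loop gain.

\section{Connection to the Multiplier Theorem}\label{sec:mult}
The multiplier theorem \cite{ZF} requires a \emph{canonical factorization} $\sM=\boldsymbol{A}^*\boldsymbol{B}$, in which $\boldsymbol{A}$, $\boldsymbol{B}$ and their inverses are bounded causal linear operators on $\lt$. Whether $\sM_\alpha$ has one is left open in \cite[Section~VI-C]{Source}. The symbol has the unbounded factorization $(-j\omega)^{-\alpha/\pi}(j\omega)^{\alpha/\pi}$, and such power factors are classical for symbols with jumps \cite{GK}. The next result excludes bounded factors, even time-varying ones.

\begin{proposition}\label{prop:factor}
$\sM_\alpha$ has a canonical factorization if and only if $\alpha$ is an integer multiple of $\pi$.
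\end{proposition}

Hence Theorems~\ref{thm:stable} and~\ref{thm:unstable} cannot be obtained by inserting $\sM_\alpha$ into the multiplier theorem. The continuation $\boldsymbol{R}_T^\alpha$ takes the place of the missing factors.

\section{Examples}\label{sec:ex}
\begin{example}[A nonpassive plant with integral action]
Let $\boldsymbol{G}$ have transfer function $(s+1)^2/(s+10)^2$. Its frequency response has modulus at least $1/100$, and its phase ranges over $[0,2\arcsin(9/11)]$, with maximum between $90^\circ$ and $110^\circ$. Let $\boldsymbol{N}_1,\boldsymbol{N}_2$ be static nonlinearities in the sector from $1/2$ to $3/2$. Their phases lie in $[-\pi/6,\pi/6]$ by \cite[Proposition~1]{Source}. For $c_1,c_2,c_3\ge0$, take
\[
\sP=\boldsymbol{G}+c_1\boldsymbol{N}_1,\qquad \sC=c_2\boldsymbol{N}_2+c_3/s .
\]
The plant is not passive for small $c_1$, and $\sC$ is unstable for $c_3>0$. With $\alpha=-\pi/4$,
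\[
\ip{u}{\sM_\alpha\sP u}\ge\frac{\cos65^\circ}{100}\nm{u}^2,\qquad E_T^{-\alpha}(u,\sC u)\ge0 .
\]
Since $\sP$ is stable, Proposition~\ref{prop:hard} supplies $\delta_1,\epsilon_1>0$. Theorem~\ref{thm:unstable} then gives stability for all $c_1,c_2,c_3$.
\end{example}

\begin{example}[An ill-posed homotopy]
Let $n=1$ and $\sP=\sI$, and let $\sC$ be the static map $h(x)=3x$, modified so that $h(1)=7$ and $h(2)=2$. The map $x+h(x)$ is bijective, while $x+h(x)/2$ omits the value $5/2$. Thus $\gof$ is well-posed and $\sP\,\#\,(\sC/2)$ is not. Theorem~\ref{thm:stable} applies nonetheless.
\end{example}

\begin{example}[Strictness is needed]
Let $\sP(x_1,x_2,x_3)=(-x_2,x_1,x_3)$, so that $\Phi(\sP)\subseteq[-\pi/2,\pi/2]$. Inputs in the first channel give $(0,1)\in\mathcal{K}(\sP)$. By Theorem~\ref{thm:mixed}, for every $b\in(0,\pi/2)$ there is a stable $\sC$ with $\nm{\sC}\le1$ and $\Phi(\sC)\subseteq[-b,b]$ for which $\gof$ is well-posed and unstable. So (\ref{eq:old}) alone does not imply stability, even when one phase spread is arbitrarily small.
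\end{example}

\begin{example}[Repeatability cannot be omitted]
Let $n=1$ and $\sP u=u+3\sS_1\G_1u$. For $f=1_{[0,1]}\cos Nt$ and $u=f-\sS_1f$, we have $Z(u,\sP u)=-\nm{f}^2+3j\ip{f}{\sH\sS_1f}$. This tends to $-1/2$ as $N\to\infty$ by the Riemann--Lebesgue lemma, so Theorem~\ref{thm:exact}(a) fails. However, if $\sI\,\#\,\sC$ is stable with constant $c$, the term $3\sS_1\G_1u_1$ acts as an external input that starts at time $1$ and has norm at most $3c\nm{\G_1e}$. Hence Theorem~\ref{thm:exact}(b) holds for $\sP$, as it does for $\sI$.
\end{example}

\section{Conclusion}\label{sec:end}
The nonlinear small phase theorem holds without a homotopy, extends to unstable systems through a finite-horizon phase, and is exact for repeatable plants. Two questions remain. Theorem~\ref{thm:mixed} does not cover closed sectors with an endpoint at zero, such as the negative imaginary sector $[-\pi,0]$. Also, its destabilizer is discontinuous, unlike that of Theorem~\ref{thm:exact}, and we have not determined the exact mixed criterion for incrementally bounded uncertainties.

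\appendix
The proofs follow the order of the statements.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:strict}]
Let (\ref{eq:strict}) hold with $\alpha_0,\epsilon_0$. For small $\lambda>0$, the number $e^{j\alpha}-\lambda e^{j\alpha_0}$ has an argument in $\mathcal{A}[a,b]$. Hence (\ref{eq:strict}) holds at $\alpha$ with $\epsilon=\lambda\epsilon_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:hard}]
Assume the first inequality, and put $u'=\boldsymbol{R}_T^\alpha u$. By (\ref{eq:R}) and causality, $(u',\sP u')$ agrees with $(u,\sP u)$ up to time $T$, and
\[
E_T^\alpha(u,\sP u)=\ip{u'}{\sM_\alpha\sP u'}\ge\delta\nm{u}_T^2+\epsilon\nm{\sP u}_T^2 .
\]
Conversely, let $u\in\ltp$, $x=\sM_\alpha^*u$ and $x_T=\sM_{\alpha,T}^{-1}\G_Tu$. Then $\sM_{\alpha,T}(x_T-\G_Tx)=\G_T\sM_\alpha\G_T^\perp x\to0$ as $T\to\infty$. Therefore $x_T\to x$ and $E_T^\alpha(u,\sP u)\to\ip{u}{\sM_\alpha\sP u}$.
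\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:zero}]
Suppose that $[a,b]$ contains no multiple of $\pi$. Changing the sign of $\sP$ if necessary, we may assume $0<a\le b<\pi$. Lemma~\ref{lem:strict} with $\alpha=-\pi/2$ gives
\begin{equation}\label{eq:H}
\epsilon\nm{\sP u}^2\le\ip{u}{\sH\sP u}=-\ip{\sH u}{\sP u}.
\end{equation}

For $0<\eta\le1/4$, let $F_\eta(z)=z^{-1/2}/\cosh(\eta\log z)$, where $0\le\arg z\le\pi$. On $(0,\infty)$ this function is positive and decreasing, and its square has integral $2/\eta$. Since $|\cosh(x+j\theta)|\ge\cosh x\cos\theta$, we have $|F_\eta(z)|\le\sqrt2F_\eta(|z|)$. Thus $F_\eta$ belongs to the Hardy space $H^2$ of the upper half-plane, and $\sH\rep F_\eta=\imp F_\eta$ on $\mathbb{R}$. For $t<0$,
\[
F_\eta(t)=-j|t|^{-1/2}/\cosh(\eta\log|t|+j\eta\pi),
\]
so $|\rep F_\eta(t)|\le2\pi\eta F_\eta(|t|)$. Consequently $f_\eta=1_{(0,\infty)}F_\eta$ satisfies
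\begin{equation}\label{eq:f}
\nm{f_\eta}^2=2/\eta,\qquad\nm{\sH f_\eta-\imp F_\eta}^2\le8\pi^2\eta .
\end{equation}
Here $\imp F_\eta$ vanishes for $t>0$. For $t<0$, it is bounded in modulus by $\sqrt2|t|^{-1/2}$ and tends to $-|t|^{-1/2}$ as $\eta\to0$.

Fix $u\in\ltp$ and put $y=\sP u$. For almost every $T>0$, the integral $Y(T)=\int_0^T(T-t)^{-1/2}y(t)\,dt$ converges absolutely. For such a $T$ and $\xi\in\mathbb{R}^n$, apply (\ref{eq:H}) to $u_\eta=u+\xi\sS_Tf_\eta$. Its output is $\G_Ty+y_\eta$ with $\G_Ty_\eta=0$, so
\[
\ip{\sH u_\eta}{\G_Ty}\le-\ip{\sH u_\eta}{y_\eta}-\epsilon\nm{y_\eta}^2\le\frac{\nm{\G_T^\perp\sH u_\eta}^2}{4\epsilon}.
\]
Letting $\eta\to0$, by (\ref{eq:f}) and dominated convergence,
\[
\ip{\sH u}{\G_Ty}-\xi^{\top}Y(T)\le\nm{u}^2/(4\epsilon).
\]
As $\xi$ is arbitrary, $Y=0$ almost everywhere. Convolving $Y$ with $t^{-1/2}$ gives $\pi\int_0^Ty\,dt=0$ for all $T$. Hence $y=0$, which contradicts $\sP\ne0$.
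\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:stable}]
Since $\sP$ is stable, we may increase $p$ slightly and halve $\delta$, so assume $p>0$. Put $q=p\gamma^2$ and
\[
\sigma(u,y)=\ip{u}{\sM y}+p\nm{u}^2-q\nm{y}^2 .
\]
The hypotheses give $\sigma(u,\sP u)\ge\delta\nm{u}^2$ and $\sigma(-\sC y,y)\le0$ on $\ltp$.

\emph{Step 1: A saddle continuation.} The operator
\[
\boldsymbol{L}=\begin{bmatrix}2p\sI&\sM\\-\sM^*&2q\sI\end{bmatrix}
\]
satisfies $\ip{x}{\boldsymbol{L}x}\ge2\min(p,q)\nm{x}^2$. Its compression to signals supported after $T$ is therefore invertible, uniformly in $T$. So each pair $x=(u,y)$ of signals in $\lte$ has a unique continuation $x^\sharp=(u^\sharp,y^\sharp)$ in $\ltp\times\ltp$ with
\[
\G_Tx^\sharp=\G_Tx,\qquad\G_T^\perp\boldsymbol{L}x^\sharp=0 .
\]
The map $\G_Tx\mapsto x^\sharp$ is linear and bounded uniformly in $T$. The quadratic form $\sigma_T(x)=\sigma(x^\sharp)$ thus satisfies
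\begin{equation}\label{eq:lip}
|\sigma_T(x)-\sigma_T(x')|\le K\nm{x-x'}_T\nm{x+x'}_T,
\end{equation}
where $K$ depends only on $\nm{\sM},p,q$. If $f\in\lt$ and $\G_Tf=0$, the equation $\G_T^\perp\boldsymbol{L}x^\sharp=0$ gives
\begin{equation}\label{eq:saddle}
\begin{aligned}
\sigma(u^\sharp+f,y^\sharp)&=\sigma_T(x)+p\nm{f}^2,\\
\sigma(u^\sharp,y^\sharp+f)&=\sigma_T(x)-q\nm{f}^2 .
\end{aligned}
\end{equation}

\emph{Step 2: Separation.} Take a solution of the loop. For $x=(u_1,y_1)$, the signal $\sP u^\sharp$ agrees with $y^\sharp$ up to $T$. By (\ref{eq:saddle}),
\[
\sigma_T(x)\ge\sigma(u^\sharp,\sP u^\sharp)\ge\delta\nm{u_1}_T^2 .
\]
For $x'=(-y_2,u_2)$ with continuation $(u',y')$, the signal $-\sC y'$ agrees with $u'$ up to $T$. Hence $\sigma_T(x')\le\sigma(-\sC y',y')\le0$. Since $x-x'=(e_1,-e_2)$, (\ref{eq:lip}) yields
\[
\delta\nm{u_1}_T^2\le K\nm{e}_T\big(2(1+\nm{\sP})\nm{u_1}_T+\nm{e}_T\big).
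\]
This bounds $\nm{u_1}_T$ by a constant times $\nm{e}_T$. Finally, $\nm{u_2}_T\le\nm{e}_T+\nm{\sP}\nm{u_1}_T$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:unstable}]
(a) Using (\ref{eq:E}), $y_1=u_2-e_2$ and $y_2=e_1-u_1$, we obtain
\begin{multline*}
E_T^\alpha(u_1,y_1)+E_T^{-\alpha}(u_2,y_2)\\
=E_T^\alpha(e_1,u_2)-E_T^\alpha(u_1,e_2)\le\nm{e}_T\nm{u}_T/\cos\alpha .
\end{multline*}
By hypothesis, the left side is at least
\[
m\nm{u}_T^2-K\big(2\nm{u}_T\nm{e}_T+\nm{e}_T^2\big),
\]
where $m=\min(\delta_1+\epsilon_2,\delta_2+\epsilon_1)>0$ and $K=\max_i|\epsilon_i|$. Stability follows.

(b) Put $u'=\G_Te_1-\boldsymbol{R}_T^\alpha y_2\in\ltp$ and $y'=\sP u'$. Up to time $T$, $u'$ agrees with $u_1$, so $y'$ agrees with $y_1=u_2$. By Proposition~\ref{prop:hard}, (\ref{eq:E}) and (\ref{eq:R}),
\begin{align*}
\epsilon_1\nm{y'}^2&\le\ip{u'}{\sM_\alpha y'}\\
&=\ip{\G_Te_1}{\sM_\alpha y'}-E_T^{-\alpha}(u_2,y_2)\le\nm{e_1}_T\nm{y'} .
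\end{align*}
Thus $\nm{y_1}_T\le\nm{y'}\le\nm{e_1}_T/\epsilon_1$.
\end{IEEEproof}

From now on, write $g(u,y)=(\nm{u}^2,Z(u,y),\nm{y}^2)$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:convex}]
Let $\mathcal{G}$ be the closure of $\{g(u,\sP u)\mid u\in\ltp\}$. Let $T\to\infty$ and $\eta\to0$ in Definition~\ref{def:rep}. Shifts preserve $Z$ and tend weakly to zero, so
\[
g(\tilde u,\sP\tilde u)\to g(u^\circ,\sP u^\circ)+g(u,\sP u).
\]
Hence $\mathcal{G}$ is closed under addition. For nonzero $u,u'\in\ltp$ and positive integers $m,m'$, it contains $mg(u,\sP u)+m'g(u',\sP u')$. Dividing by the first coordinate gives points of $\mathcal{K}(\sP)$ that are dense in the segment between the points defined by $u$ and $u'$. Taking closures proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
Assume (a). Its inequalities give an $\alpha\in\mathcal{A}[a',b']$ with $-\alpha\in\mathcal{A}[a,b]$. If $\sC$ is sectorial and $\Phi(\sC)\subseteq[a'',b'']\subset(a,b)$, then $-\alpha$ is interior to $\mathcal{A}[a'',b'']$. By Lemma~\ref{lem:strict}, $\ip{v}{\sM_{-\alpha}\sC v}\ge\epsilon\nm{\sC v}^2$ on $\ltp$. The system $\sP'x=-\sP(-x)$ satisfies $\ip{\sM_{-\alpha}x}{\sP'x}\ge0$. So $\sC\,\#\,\sP'$ is stable by Theorem~\ref{thm:stable}, with $\gamma>\nm{\sP}$ and $p=\delta=\epsilon/\gamma^2$. A solution of $\gof$ gives a solution of $\sC\,\#\,\sP'$ with internal signal $(u_2,-u_1)$ and external signal $(e_2,-e_1)$. This proves (b), and (b) clearly implies (c).

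Now suppose that (a) fails. We construct a system that violates (c).

\emph{Step 1: A violating pulse.} The projection of $\mathcal{K}(\sP)$ to $\mathbb{C}$ is convex. If it missed the interior of the cone $\mathbb{S}^\dagger$, some functional $\rep(e^{j\alpha}\cdot)$ would be nonnegative on it and nonpositive on $\mathbb{S}^\dagger$. By (\ref{eq:dual}), (a) would hold with $[a',b']=[-\pi/2-\alpha,\pi/2-\alpha]$. Hence $Z(u,\sP u)$ is interior to $\mathbb{S}^\dagger$ for some $u\in\ltp$. Put $v=\sP u$ and $w=-u$. Then $v\ne0$, and for both endpoints $\beta$ of $\mathcal{A}[a,b]$,
\[
\rep\big(e^{j\beta}Z(v,w)\big)>0,\qquad\cos\beta>0 .
\]

Let $\mathcal{N}$ be the complex span of $v$ and $w$ in $\mathcal{H}$. Define a complex-linear map $A$ on $\mathcal{N}$ by $A(cv+x')=cw+Kx'$ for $Z(v,x')=0$, where $K>0$. For $x=cv+x'$,
\[
Z(x,Ax)=|c|^2Z(v,w)+cZ(x',w)+K\nm{x'}^2 .
\]
For large $K$ there is therefore a $\delta>0$ such that, for both $\beta$ and all $x\in\mathcal{N}$,
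\begin{equation}\label{eq:A}
\rep\big(e^{j\beta}Z(x,Ax)\big)\ge\delta\nm{x}^2,\qquad k\cos\beta\ge\delta .
\end{equation}
Put $D=A-kI$, and fix $\eta\in(0,1/2)$ with $7\eta\nm{D}\le\delta/2$.

\emph{Step 2: A pulse train.} As $\mathcal{N}$ is finite-dimensional, there are $L_i\ge1$, $i\ge1$, such that each $f\in\mathcal{N}$ has norm at most $\eta2^{-i}\nm{f}$ outside $(-L_i,L_i]$. Start with $u^{(0)}=0$ and $t_0=L_0=0$. Apply Definition~\ref{def:rep} to $u^{(i-1)}$ and $u$, with $T=t_{i-1}+L_{i-1}+L_i$ and tolerance $2^{-i}$, to obtain $t_i$ and $u^{(i)}$. The intervals $J_i=(t_i-L_i,t_i+L_i]\subset(0,\infty)$ are disjoint and ordered.

On each bounded interval the signals $u^{(i)}$ eventually coincide. They define $u_1\in\lte$, and by causality $\sP u_1$ is the corresponding limit of $\sP u^{(i)}$. Put $u_2=\sum_i1_{J_i}\sS_{t_i}v$, which has infinite energy. The tolerances and the norms of the discarded tails are summable, so
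\begin{equation}\label{eq:train}
u_1+\sum_i1_{J_i}\sS_{t_i}w\in\ltp,\qquad u_2-\sP u_1\in\ltp .
\end{equation}

Define $U,\tilde U\colon\ell^2(\mathcal{N})\to\mathcal{H}$ by
\[
Uf=\sum_i\sS_{t_i}f_i,\qquad\tilde Uf=\sum_i1_{J_i}\sS_{t_i}f_i .
\]
The map $U$ is complex-linear, and $\tilde U$ is real-linear. We have $\nm{U-\tilde U}\le\eta$ and $(1-\eta)\nm{f}\le\nm{\tilde Uf}\le\nm{f}$. Hence the complex-linear isometry $U_0=U(U^*U)^{-1/2}$ satisfies $\nm{U-U_0}\le2\eta$ and $\nm{\tilde U-U_0}\le3\eta$. Adjoints are taken for the real inner products. For complex-linear maps they equal the complex adjoints.

\emph{Step 3: A strictly causal average that is almost positive.} Let $\Lambda=3/\eta$ and $r=1-e^{-\Lambda}$. Let $F$ be the strictly lower triangular Toeplitz matrix with symbol
\[
\varphi(\zeta)=-\frac{\log(1-r\zeta)}{\Lambda}=\sum_{m\ge1}\frac{r^m}{m\Lambda}\zeta^m .
\]
The coefficients are positive and sum to one. So $\nm{F}\le1$, and the row sums of $F$ tend to one geometrically. On the unit circle,
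\[
|\imp\varphi|\le\frac{\pi}{2\Lambda},\qquad-\frac{\log2}{\Lambda}\le\rep\varphi\le1 .
\]
The Toeplitz matrix $F_0$ with symbol $\max(\rep\varphi,0)$ therefore satisfies $0\le F_0\le I$ and $\nm{F-F_0}\le\eta$.

\emph{Step 4: The destabilizer.} Put
\[
\sC=k\sI+\tilde U(F\otimes D)\tilde U^*,\quad\sC_0=k\sI+U_0(F_0\otimes D)U_0^* .
\]
Then $\nm{\sC-\sC_0}\le7\eta\nm{D}\le\delta/2$. With $f=U_0^*x$, and $Z$ also denoting the inner product of $\ell^2(\mathcal{N})$,
\begin{multline*}
Z(x,\sC_0x)=k(\nm{x}^2-\nm{f}^2)\\
+Z\big(f,[(I-F_0)\otimes kI+F_0\otimes A]f\big).
\end{multline*}
By (\ref{eq:A}) and $0\le F_0\le I$, we get $\rep(e^{j\beta}Z(x,\sC_0x))\ge\delta\nm{x}^2$. Hence $\rep(e^{j\beta}Z(x,\sC x))\ge\delta\nm{x}^2/2$ for both $\beta$.

The $i$th component of $\tilde U^*x$ is the orthogonal projection of $\sS_{-t_i}(1_{J_i}x)$ onto $\mathcal{N}$. So $(\sC-k\sI)x$ vanishes outside $\bigcup J_i$, and on $J_i$ it depends only on the values of $x$ on $J_1,\dots,J_{i-1}$. Thus $\sC$ defines a stable linear system on $\lte$ with feedthrough $k$. By the preceding bound, it is sectorial and $\Phi(\sC)\subset(a,b)$.

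The $i$th component of $\tilde U^*u_2$ differs from $v$ by at most $\eta2^{-i}\nm{v}$. Since $Dv=w-kv$ and the row sums of $F$ converge geometrically, $(F\otimes D)\tilde U^*u_2$ differs from the constant sequence $w-kv$ by an element of $\ell^2(\mathcal{N})$. Therefore $\sC u_2-\sum_i1_{J_i}\sS_{t_i}w\in\ltp$. By (\ref{eq:train}), both $e_1=u_1+\sC u_2$ and $e_2=u_2-\sP u_1$ have finite energy, while $u_2$ does not. So (c) fails.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:real}]
Let $\mathcal{Q}\subset\mathbb{R}\times\mathbb{C}\times\mathbb{R}$ be the convex cone of triples $(p,z,q)$ with $z\in\mathbb{S}[a,b]$ and $q\le\gamma^2p$, the second condition being omitted if $\gamma=\infty$. The point $g_k=(1,k,k^2)$ is interior to $\mathcal{Q}$. Let $\mathcal{Q}$ contain the closed ball of radius $\rho>0$ about it. The system will first act as $k\sI$ to build a reserve in the direction $g_k$. The reserve then covers any departure of the input from a prescribed trajectory.

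\emph{Step 1: The trajectory.} We construct $u_1$, $u_2$ and $d$ in stages, and set $y_2=ku_2+d$, $e_1=u_1+y_2$ and $e_2=u_2-\sP u_1$. Suppose that they are defined up to $T_0=\tau_{l-1}$, where $\tau_0=0$. Write $(u,v,w)=(u^l,v^l,w^l)$ and $y=\sP u$.

For a large integer $N$, put $N'=\lceil N^{3/4}\rceil$. Let $w_i=kv$ for $i\le N'$ and $w_i=w$ for $i>N'$. Choose $L\ge1$ so that $u,y,v,w,\sH v,\sH w$ each have norm at most $1/N$ outside $(-L,L]$. Below, $O(\cdot)$ bounds numbers or $\lt$ norms. Its constants may depend on the stage and on the past, but not on $N$, $L$, $i$ or the signal $f$ introduced later.

Apply Definition~\ref{def:rep} $N$ times with tolerance $1/N$, starting from $\G_{T_0}u_1$. We obtain times $t_i\ge T_{i-1}+L$, where $T_i=t_i+L$, and a signal $\tilde u$ that agrees with $u_1$ up to $T_0$, such that
\[
\tilde u=\sum_{m\le N}\sS_{t_m}u+O(1),\quad\sP\tilde u=\sum_{m\le N}\sS_{t_m}y+O(1).
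\]
On $J_i=(T_{i-1},T_i]$, $1\le i\le N$, define
\[
u_1=\tilde u,\quad u_2=\sP\tilde u+\sS_{t_i}(v-y),\quad d=\sS_{t_i}(w_i-kv).
\]
If $v=y$, then $e_2=0$ on these intervals.

In any sum of at most $N$ of the shifted signals above, restricting the $m$th term to $J_m$ changes the sum by $O(1)$. Hence $V_i=\G_{T_i}u_2$ and $W_i=\G_{T_i}y_2$ satisfy
\[
V_i=\sum_{m\le i}\sS_{t_m}v+O(1),\quad W_i=\sum_{m\le i}\sS_{t_m}w_m+O(1).
\]
The same relations hold after applying $\sH$. Restricting the terms to the disjoint intervals $J_m$ again gives
\begin{gather}
\nm{\G_{T_i}^\perp\sH V_i}+\nm{\G_{T_i}^\perp\sH W_i}=O(1),\label{eq:leak}\\
g(V_i,W_i)=\sum_{m\le i}g(v,w_m)+O(\sqrt N).\label{eq:sum}
\end{gather}

Let $N'\le i<N$, put $d_i=1_{J_{i+1}}d=O(1)$, and take any $f\in\lt$ with $\G_{T_i}f=0$. Signals supported before and after $T_i$ are orthogonal in $\lt$. By (\ref{eq:leak}), both $Z(V_i,kf+d_i)$ and $Z(f,W_i)$ are therefore $O(1+\nm{f})$. Together with (\ref{eq:sum}), this gives
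\begin{multline*}
g(V_i+f,\,W_i+kf+d_i)=(i-N')g(v,w)\\
+(N'\nm{v}^2+\nm{f}^2)g_k+O(\sqrt N+\nm{f}).
\end{multline*}
For large $N$, the error is at most $\rho(N'\nm{v}^2+\nm{f}^2)$ for every $f$. Since $g(v,w)\in\mathcal{Q}$, it follows that
\begin{equation}\label{eq:safe}
g(V_i+f,\,W_i+kf+d_i)\in\mathcal{Q}.
\end{equation}

The computation behind (\ref{eq:sum}) also gives
\[
\nm{e_1}_{T_N}^2=\sum_{m\le N}\nm{u+w_m}^2+O(\sqrt N)=N\nm{u+w}^2+o(N).
\]
Likewise, the squared norms of $u_1$, $\sP u_1$ and $e_2$ up to $T_N$ are $N\nm{u}^2$, $N\nm{y}^2$ and $N\nm{v-y}^2$, up to $O(\sqrt N)$. Fix $N=N_l$ so large that (\ref{eq:safe}) and the four required estimates hold, $V_{N'}\ne0$, and $\nm{V_N}\ge l$. Put $\tau_l=T_N$. This completes the stage. Over all stages, $\tau_l\to\infty$ and $u_2\notin\ltp$.

\emph{Step 2: The system.} Call the intervals $J_{i+1}$ with $N'\le i<N$, in all stages, \emph{active}. The signal $d$ vanishes outside them. For $x\in\lte$, let $\sC x=kx+d$ on each active interval $(s,s']$ that passes the test $\G_sx=\G_su_2$, and let $\sC x=kx$ elsewhere. Then $\sC$ is causal, has feedthrough $k$, and satisfies $\sC u_2=y_2$. Also $\sC0=0$, because $V_{N'}\ne0$.

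Let $x\in\ltp$. Since $x\ne u_2$, the active intervals that pass the test form a finite initial segment. If there are none, then $g(x,\sC x)=\nm{x}^2g_k\in\mathcal{Q}$. Otherwise, let $J_{i+1}$ be the last one. Then $x=V_i+f$ and $\sC x=W_i+kf+d_i$ with $\G_{T_i}f=0$, so $g(x,\sC x)\in\mathcal{Q}$ by (\ref{eq:safe}). In both cases $\sC x\in\ltp$. Thus $\sC\in\mathcal{C}_\gamma$, where for $\gamma=\infty$ we use Proposition~\ref{prop:hard}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mixed}]
Assume (a). The compact convex set $\mathcal{K}(\sP)$ is strictly separated from the closed convex set $\mathbb{S}^\dagger\times[\gamma^{-2},\infty)$ by a functional $\lambda\rep(e^{j\alpha}z)-qr$, $\lambda\ge0$, that is larger on $\mathcal{K}(\sP)$. It is bounded above on the second set. So $q\ge0$, we may take $-\alpha\in\mathcal{A}[a,b]$ by (\ref{eq:dual}), and its supremum there is $-q\gamma^{-2}$. Hence, for some $\delta>0$ and all $u\in\ltp$,
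\[
\lambda\ip{u}{\sM_\alpha\sP u}+q\big(\gamma^{-2}\nm{u}^2-\nm{\sP u}^2\big)\ge\delta\nm{u}^2 .
\]
If $\gamma<\infty$, Theorem~\ref{thm:stable} with $\sM=\lambda\sM_\alpha$ and $p=q\gamma^{-2}$ gives (b). If $\gamma=\infty$, then $\lambda>0$. Since $\sP$ is stable, $\ip{u}{\sM_\alpha\sP u}\ge\delta_1\nm{u}^2+\epsilon_1\nm{\sP u}^2$ for some $\delta_1,\epsilon_1>0$. Proposition~\ref{prop:hard} and Theorem~\ref{thm:unstable}(a) give (b). Clearly (b) implies (c).

Suppose that (a) fails at a point $(z,r)$. Choose nonzero $u^l\in\ltp$ whose points in $\mathcal{K}(\sP)$ tend to $(z,r)$. We find pairs $(v^l,w^l)$, admissible in Lemma~\ref{lem:real}, with
\begin{equation}\label{eq:close}
\nm{u^l+w^l}+\nm{v^l-\sP u^l}=o(\nm{u^l}).
\end{equation}
If $r=0$, then $\gamma=\infty$, and we take $v^l=-u^l/l$ and $w^l=-u^l$. If $r>0$, let $X_l\colon\mathbb{C}^2\to\mathcal{H}$ have columns $\sP u^l/\nm{u^l}$ and $-u^l/\nm{u^l}$. Then
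\[
G_l=X_l^*X_l\to G=\begin{bmatrix}r&-\bar z\\-z&1\end{bmatrix}.
\]
Write $X_l=U_lG_l^{1/2}$ with $U_l$ an isometry, and let $v^l,w^l$ be the columns of $\nm{u^l}U_lG^{1/2}$. Their Gram matrix is $\nm{u^l}^2G$, so they are admissible. Since $G_l^{1/2}\to G^{1/2}$, they satisfy (\ref{eq:close}).

Lemma~\ref{lem:real} with $\eta_l=\nm{u^l}/l$ now gives a single $\sC\in\mathcal{C}_\gamma$ with feedthrough $k$ and a solution with $\nm{e}_{\tau_l}/\nm{u_1}_{\tau_l}\to0$. So (c) fails.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:gain}]
Let $\kappa>0$. The set $\{z/r\mid(z,r)\in\mathcal{K}(\sP),\ r>0\}$ is the perspective image of a convex set, hence convex. Its distance from $\mathbb{S}^\dagger$ is $\kappa$. So some functional $\rep(e^{j\alpha}\cdot)$ is at least $\kappa$ on it and nonpositive on $\mathbb{S}^\dagger$. Thus (\ref{eq:strict}) holds with $\epsilon=\kappa$ and $-\alpha\in\mathcal{A}[a,b]$. By Proposition~\ref{prop:hard} and Theorem~\ref{thm:unstable}(b), $c=1/\kappa$ is a valid bound.

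Conversely, let $c$ be a valid bound for all stable $\sC\in\mathcal{C}_\infty$. Take $u\in\ltp$ with $v=\sP u\ne0$, put $z=Z(u,v)$, and let $s\in\mathbb{S}^\dagger$ be nearest to $z$. Using the scalar multiplication of $\mathcal{H}$, set
\[
w=-u+\frac{\bar z-\bar s}{\nm{v}^2}\,v .
\]
Then $Z(v,w)=-\bar s\in\mathbb{S}[a,b]$ and $\nm{u+w}=|z-s|/\nm{v}$. Apply Lemma~\ref{lem:real} to the constant sequence $(u,v,w)$, with $\eta_l\to0$ and a finite $\gamma>\nm{w}/\nm{v}$. The resulting solution has $e_2=0$, and letting $l\to\infty$ gives $\nm{v}^2\le c|z-s|$. As $u$ was arbitrary, $c\kappa\ge1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:factor}]
For multiples of $\pi$, $\sM_\alpha=\pm\sI$. Otherwise, since $\sM_{\alpha+\pi}=-\sM_\alpha$ and $\sM_{-\alpha}=\sM_\alpha^*$, we may assume $0<\alpha\le\pi/2$. Suppose that $\sM_\alpha=\boldsymbol{A}^*\boldsymbol{B}$ is a canonical factorization.

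Both factors restrict to invertible operators on $\ltp$. Hence the compression of $\sM_\alpha$ to $\ltp$ is invertible. For $\alpha=\pi/2$ this contradicts (\ref{eq:f}), which gives $\nm{f_\eta}\to\infty$ and $\nm{\G_0^\perp\sH f_\eta}\to0$.

Now let $\nu=\alpha/\pi<1/2$. Take a nonzero real Schwartz signal $x$ with compactly supported Fourier transform. Define $u$ and $u_T$, for $T\in\mathbb{R}$, by the transforms $(j\omega)^\nu\hat x$ and $(j\omega)^\nu\widehat{\G_Tx}$. With the time origin moved to $T$, integration by parts shows that the Laplace transforms of $\G_T^\perp x$ and $\G_Tx$ are $O(1/(1+|s|))$ in the right and left half-planes, respectively. Since $\nu<1/2$, their products with $s^\nu$ and $(-s)^\nu$ lie in the respective Hardy spaces $H^2$. By the Paley--Wiener theorem, $u-u_T$ vanishes before $T$, and $\sM_\alpha^*u_T$, whose transform is $(-j\omega)^\nu\widehat{\G_Tx}$, vanishes after $T$.

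The adjoint of a causal linear operator preserves $\G_T\lt$. So $\boldsymbol{A}u_T=(\boldsymbol{B}^{-1})^*\sM_\alpha^*u_T$ vanishes after $T$. It also agrees with $\boldsymbol{A}u$ before $T$, whence $\boldsymbol{A}u_T=\G_T\boldsymbol{A}u$.

For large $N$, put $x_N(t)=x(t)\cos Nt$, and let $y_N$ have transform $(j\omega)^{-\nu}\hat x_N$. Then $\nm{y_N}=O(N^{-\nu})$, and for all $T$,
\[
\ip{\G_T\boldsymbol{A}u}{\boldsymbol{B}y_N}=\ip{\sM_\alpha^*u_T}{y_N}=\ip{\G_Tx}{x_N}.
\]
Differentiating in $T$ gives $(\boldsymbol{A}u)^{\top}\boldsymbol{B}y_N=|x|^2\cos Nt$ almost everywhere. Therefore
\[
\int_{\mathbb{R}}|x(t)|^2\cos^2Nt\,dt\le\nm{\boldsymbol{A}u}\nm{\boldsymbol{B}}\nm{y_N}\to0 .
\]
The left side tends to $\nm{x}^2/2>0$, a contradiction.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Zames} G.~Zames, ``On the input-output stability of time-varying nonlinear feedback systems, Part I,'' \emph{IEEE Trans. Autom. Control}, vol.~11, no.~2, pp.~228--238, 1966.
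\bibitem{Shamma} J.~S. Shamma, ``The necessity of the small-gain theorem for time-varying and nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~36, 1991.
\bibitem{ShammaZhao} J.~S. Shamma and R.~Zhao, ``Fading-memory feedback systems and robust stability,'' \emph{Automatica}, vol.~29, 1993.
\bibitem{Source} C.~Chen, D.~Zhao, W.~Chen, S.~Z. Khong, and L.~Qiu, ``Phase of nonlinear systems,'' arXiv:2012.00692, 2020.
\bibitem{LTI} W.~Chen, D.~Wang, S.~Z. Khong, and L.~Qiu, ``Phase analysis of MIMO LTI systems,'' in \emph{Proc. 58th IEEE Conf. Decision and Control}, 2019, pp.~6062--6067.
\bibitem{MR} A.~Megretski and A.~Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~6, pp.~819--830, 1997.
\bibitem{SSG} S.~van den Eijnden, C.~Chen, K.~Scheres, T.~Chaffey, and A.~Lanzon, ``On phase in scaled graphs,'' in \emph{Proc. 64th IEEE Conf. Decision and Control}, 2025, pp.~3595--3600.
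\bibitem{Hard} C.~Chen, S.~Z. Khong, and R.~Sepulchre, ``Soft and hard scaled relative graphs for nonlinear feedback stability,'' arXiv:2504.14407, 2025.
\bibitem{Contain} E.~Baron-Prada, J.~P.~J. Krebbekx, A.~Anta, and F.~D\"orfler, ``Scaled graph containment for feedback stability: Soft-hard equivalence and conic regions,'' arXiv:2604.05567, 2026.
\bibitem{Unbounded} C.~Chen, S.~Z. Khong, and R.~Sepulchre, ``Scaled relative graph separation for unbounded nonlinear systems,'' arXiv:2611.29657, 2026.
\bibitem{Vase} D.~Zhao, W.~Chen, and L.~Qiu, ``When small gain meets small phase,'' arXiv:2201.06041, 2022.
\bibitem{Symmetric} X.~Yang, W.~Chen, and L.~Qiu, ``The small phase condition is necessary for symmetric systems,'' preprint, 2025.
\bibitem{Theta} X.~Yang, W.~Chen, and L.~Qiu, ``The $\theta$-symmetric SRG with applications to stability of cactus dynamic networks,'' arXiv:2608.12591, 2026.
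\bibitem{Liang} J.~Liang, D.~Zhao, and L.~Qiu, ``Feedback stability under mixed gain and phase uncertainty,'' arXiv:2404.05609, 2024.
\bibitem{KvdS} S.~Z. Khong and A.~van der Schaft, ``The converse of the passivity and small-gain theorems for input-output maps,'' arXiv:1707.00148, 2017.
\bibitem{KK} S.~Z. Khong and C.-Y. Kao, ``Converse theorems for integral quadratic constraints,'' arXiv:1905.10600, 2019.
\bibitem{Seiler} P.~Seiler, ``Stability analysis with dissipation inequalities and integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~6, pp.~1704--1709, 2015.
\bibitem{CS} J.~Carrasco and P.~Seiler, ``Conditions for the equivalence between IQC and graph separation stability results,'' arXiv:1704.04816, 2017.
\bibitem{MT} A.~Megretski and S.~Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Syst. Estim. Control}, vol.~3, 1993.
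\bibitem{Vid} M.~Vidyasagar, ``$L_2$-stability of interconnected systems using a reformulation of the passivity theorem,'' \emph{IEEE Trans. Circuits Syst.}, vol.~24, no.~11, pp.~637--645, 1977.
\bibitem{Davis} C.~Davis, ``The shell of a Hilbert-space operator,'' \emph{Acta Sci. Math. (Szeged)}, vol.~29, 1968.
\bibitem{ZF} G.~Zames and P.~L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol.~6, no.~1, pp.~89--108, 1968.
\bibitem{GK} I.~Gohberg and N.~Krupnik, \emph{One-Dimensional Linear Singular Integral Equations}, vols.~I--II. Basel, Switzerland: Birkh\"auser, 1992.
\end{thebibliography}
\end{document}
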